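# An Elementary Proof of the A Priori Error Estimates of Random Neural Networks for Solving Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Random neural networks turn the physics-informed solution of a linear partial differential equation (PDE) into a least squares problem. For elliptic equations with Barron solutions, Xu, Li and Huang proved an a priori estimate that accounts for the approximation, optimization and generalization errors of this method. Their proof combines strong convexity, localization, Rademacher complexity and McDiarmid's inequality. We prove the same estimate using only the variance of a sample mean, applied twice, and a telescoping sum. The key observation is that the regularization term in the estimate allows both of its fast rates to be deduced from slow ones. The proof also removes the logarithmic factors, needs less smoothness and covers training without regularization.

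## 1 Introduction

Physics-Informed Neural Networks (PINNs) solve a PDE by minimizing its squared residual at sampled points. When the hidden weights are drawn at random and then frozen, training becomes convex, and every source of error can be analyzed.

Xu, Li and Huang [1] gave such an analysis with explicit distributions for the hidden weights. Their main result, Theorem 3, concerns $m$ neurons, $n$ samples, a ridge parameter $\lambda$ and $T$ steps of projected gradient descent. With $\kappa=m^{1+2/(d+1)}$, it bounds the expected PINN loss by a constant times

$$
\frac1{\sqrt m}+\lambda+\frac{\kappa^3}{\lambda^2}e^{-\lambda T/\kappa}+\frac{\kappa^2}{\lambda n}\log\log(mn).
$$

The exponential decay in $T$ and the rate $1/n$ appear to call for strong convexity and localization, and [1] obtains them in that way.

However, both rates stand next to the term $\lambda$. For this reason the displayed bound is a consequence of the plainer bound

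$$
\frac1{\sqrt m}+\lambda+\frac\kappa T+\frac\kappa{\sqrt n},
$$

which can be proved directly in a few lines per term.

### 1.1 Contributions

- We give a self-contained proof of the main theorem of [1], for the same networks, distributions and algorithm (Appendices A and C). It uses no strong convexity, peeling, symmetrization, contraction principle, exponential tail bound or trace theorem.
- The two lemmas in that proof also yield the other three theorems of [1]. Our Theorems 1–4 imply the theorems with the same numbers there.
- The conclusions become slightly stronger. The factor $\log\log(mn)$ disappears, $\sqrt n$ iterations replace $\sqrt n\log n$, the value $\lambda=0$ is allowed, and the approximation bound gains one order of smoothness.

### 1.2 Related Works

**Random Neural Networks in Machine Learning.** Each tool we use is classical. Sampling an integral representation is the method of Maurey and Barron [2], and Rahimi and Recht [3] applied it with a fixed sampling distribution. We use the same representation and, up to a cutoff, the same output weights as [1], where the representation is taken from Siegel and Xu [4]. Controlling a quadratic loss through its empirical second-moment matrix is a textbook device [5, Chapter 4]. The telescoping argument for projected gradient descent is the one given by Beck and Teboulle [6].

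Rates of order $1/(\lambda n)$ for regularized objectives are usually proved by peeling [7] or by stability [8]. Stability would also shorten the proof in [1], but it still requires strong convexity, a comparison of solutions on perturbed samples, and a passage from the exact minimizer to the iterate. It is well known in this literature that $\lambda$ and $1/(\lambda n)$ balance at $1/\sqrt n$. What we add is that this balance, together with its analogue for $T$, makes all fast-rate arguments unnecessary for the theorem of [1].

**Random Neural Networks in Scientific Computing.** Gonon [9] gave a full error analysis for Black–Scholes type equations, and De Ryck, Mishra, Shang and Wang [10] proved $H^2$ approximation bounds for random tanh networks. The later works closest to [1] are those of Hu and Wu [11] on interface problems and of Sun and Wang [12] on surface PDEs. Both control the residual through pointwise derivatives, as we do. They reach statistical errors of order $1/n$ at fixed width, up to logarithms, by localization [11] or by covering numbers and Bernstein's inequality [12]. Those results decay faster in $n$ than ours. They concern exact or approximate minimizers over weighted $\ell^1$ balls of tanh networks, rather than the iteration studied here.

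### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm, and $\|\cdot\|_1$ for the $\ell^1$ norm. Put $\langle\omega\rangle=1+\|\omega\|$, $t_+=\max(t,0)$ and $Q=[0,1]^d$. Throughout, $\Omega\subset Q$ is a domain. Derivatives up to order two are collected in the single vector

$$Ju=(u,\nabla u,\nabla^2u),\qquad\text{so that}\qquad \|u\|_{H^2(\Omega)}^2=\int_\Omega\|Ju\|^2dx.$$

The letter $C$ denotes a universal constant. The symbol $\lesssim$ hides constants that do not depend on $m,n,T,\lambda$.

## 2 Preliminaries

Our only probabilistic tool is the following. If $Z_1,\dots,Z_k$ are i.i.d. square-integrable random vectors and $z$ is fixed, then

$$
\mathbb E\Big\|z-\frac1k\sum_{i=1}^kZ_i\Big\|^2\le\|z-\mathbb EZ_1\|^2+\frac1k\,\mathbb E\|Z_1\|^2. \tag{1}
$$

Indeed, after centering the $Z_i$, all cross terms in the square have mean zero.

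Let $W_1,\dots,W_m\in\mathbb R^d$ and $B_1,\dots,B_m\in\mathbb R$ be independent, with densities $p_1$ and $p_2$ respectively. The random neural network with output weights $a\in\mathbb R^m$ is

$$
U_a=\sum_{i=1}^ma_i\,\sigma_{W_i,B_i},\qquad \sigma_{\omega,b}(x)=\sigma(\omega\cdot x+b).
$$

As in [1], the activation is $\sigma(t)=\sum_{j=0}^4(-1)^j\binom4j(t+2-j)_+^3$. This is six times the cubic B-spline, the fourfold convolution of $\mathbf 1_{[-1/2,1/2]}$. Hence $\sigma$ is $C^2$, it vanishes outside $[-2,2]$, and

$$\gamma:=\int_{\mathbb R}\sigma(t)e^{-\mathrm it}dt=96\sin^4(1/2)>4.$$

The substitution $t=\omega\cdot x+b$ gives

$$
\int_{\mathbb R}\sigma_{\omega,b}(x)\,e^{-\mathrm ib}\,db=\gamma\, e^{\mathrm i\omega\cdot x}. \tag{2}
$$

For a real target function $u$ on $\Omega$, fix an extension in $L^1(\mathbb R^d)$. Its Fourier transform $\hat u$ is bounded, and we set

$$N_s=\int_{\mathbb R^d}(1+\|\omega\|_1)^s|\hat u(\omega)|\,d\omega .$$

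The Barron norm $\|u\|_{\mathcal B^s(\Omega)}$ is the infimum of $N_s$ over all extensions. In [1] the infimum is assumed to be attained. Our results hold for any extension with $N_s<\infty$. When $N_2<\infty$, we normalize $\hat u$ so that Fourier inversion reads

$$
u(x)=\operatorname{Re}\int_{\mathbb R^d}\hat u(\omega)e^{\mathrm i\omega\cdot x}d\omega, \tag{3}
$$

and we identify $u$ with this $C^2$ function on $\mathbb R^d$.

## 3 Main Results

### 3.1 Approximation Results

Both approximation theorems use the network $u_m=U_{\bar a}$, where $\bar a=(A_1,\dots,A_m)/m$ and

$$
A_i=\frac{\operatorname{Re}\big(\hat u(W_i)e^{-\mathrm iB_i}\big)}{\gamma\,p_1(W_i)\,p_2(B_i)}\,\mathbf 1_{\{|B_i|\le2+\|W_i\|_1\}}. \tag{4}
$$

The indicator discards only neurons that vanish on $Q$ together with their derivatives.

**Theorem 1.** *Let $s\ge2$, $N_s<\infty$ and $M\ge2$. Let $p_1$ and $p_2$ be the uniform densities on $\{\|\omega\|_1\le M\}$ and $[-2M,2M]$. Then $|A_i|\le2\|\hat u\|_\infty M^{d+1}$, and for every $x\in Q$,*

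$$
\mathbb E\|J(u-u_m)(x)\|^2\le C\,\frac{M^{d+1+(4-s)_+}}{m}\,N_s\|\hat u\|_\infty+\Big(\frac{N_s}{M^{s-2}}\Big)^2. \tag{5}
$$

*The same bound holds for $\mathbb E\|u-u_m\|_{H^2(\Omega)}^2$.*

**Remark 1.** Theorem 1 of [1] is the $H^2$ bound for $s>3$, with $(6-s)_+$ in place of $(4-s)_+$ and $M^{s-3}$ in place of $M^{s-2}$. It follows from (5) because $M\ge1$.

Smoother targets can be sampled without truncating the frequencies. We keep the hypothesis of [1].

**Condition 1.** *For some $\alpha>d+4$, $1<\beta<5$ and $s>\alpha+\beta+5$, the integral $I_s=\int\langle\omega\rangle^s|\hat u(\omega)|^2d\omega$ is finite.*

**Theorem 2.** *Assume Condition 1, and take the probability densities $p_1(\omega)=C_\alpha\langle\omega\rangle^{-\alpha}$ and $p_2(b)=C_\beta(1+|b|)^{-\beta}$. Then $\mathbb EA_1^2<\infty$, and for every $x\in Q$,*

$$
\mathbb E\|J(u-u_m)(x)\|^2\le\frac{C\,3^\beta I_s}{C_\beta}\cdot\frac{d^{\beta/2}}{m\,C_\alpha}. \tag{6}
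$$

*The same bound holds for $\mathbb E\|u-u_m\|_{H^2(\Omega)}^2$.*

**Remark 2.** Theorem 2 of [1] suppresses the dependence on $\beta$ and $I_s$ in the first factor of (6), and has $d^{\beta+1}$ in place of $d^{\beta/2}$. Its weights carry a wider cutoff in $B_i$, which defines the same function on $Q$.

### 3.2 Optimization and Generalization Results

Suppose that $\partial\Omega$ has finite surface measure, and let $u$ solve

$$
-\Delta u+Vu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{7}
$$

with $V,f,g$ bounded. Draw $(x_j,y_j)_{j\le n}$ i.i.d. uniformly from $\Omega\times\partial\Omega$, independently of the hidden weights. Define

$$
l(a;x,y)=|\Omega|\,(-\Delta U_a+VU_a-f)^2(x)+|\partial\Omega|\,(U_a-g)^2(y).
$$

The PINN loss, its empirical version and the training objective are

$$
L(a)=\mathbb E_{x,y}\,l(a;x,y),\qquad L_n(a)=\frac1n\sum_{j=1}^nl(a;x_j,y_j),\qquad F_n(a)=L_n(a)+\lambda\|a\|^2.
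$$

For a Barron solution, sample the hidden weights as in Theorem 1, and put

$$M=\max\{2,\,m^{1/(2d+2)}\},\qquad\kappa=m^{1+2/(d+1)}.$$

Theorem 1 gives $\|\bar a\|\le2^{d+2}\|\hat u\|_\infty$. Fix any constant $R>0$ such that the ball $\mathcal A=\{\|a\|\le R\}$ contains $\bar a$ almost surely. Starting from any $a_1\in\mathcal A$, projected gradient descent is

$$
a_{t+1}=P_{\mathcal A}\big(a_t-\nu\nabla F_n(a_t)\big),\qquad\nu=c/\kappa. \tag{8}
$$

Here $c$ is any fixed number in $(0,c_0]$, where $c_0$ depends only on the data of (7) and is specified in Appendix C. These are the parameter choices made in the proof in [1], with the requirement $M\ge2$ made explicit.

**Theorem 3.** *Let $u\in\mathcal B^s(\Omega)$ with $s\ge\max\{4,\frac{d+5}2\}$, which holds in particular when $s\ge\frac{d+7}2$. For all $m,n,T\ge1$ and $\lambda\ge0$,*

$$
\mathbb E\,L(a_T)\lesssim\frac1{\sqrt m}+\lambda+\frac\kappa T+\frac\kappa{\sqrt n}. \tag{9}
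$$

*Consequently, for every $\lambda>0$,*

$$
\mathbb E\,L(a_T)\lesssim\frac1{\sqrt m}+\lambda+\frac{m^{3+\frac6{d+1}}}{\lambda^2}\exp\Big(-\frac{\lambda T}{m^{1+2/(d+1)}}\Big)+\frac{m^{2+\frac4{d+1}}}{\lambda n}. \tag{10}
$$

*If $m=\lceil n^{\frac{d+1}{3d+7}}\rceil$, $0\le\lambda\le m^{-1/2}$ and $T\ge\sqrt n$, then $\mathbb E\,L(a_T)\lesssim n^{-\frac{d+1}{2(3d+7)}}$.*

Estimate (10) is Theorem 3 of [1] without the factor $\log\log(mn)$.

**Proof Sketch:** Applying (1) to the neurons gives $\mathbb EL(\bar a)\lesssim m^{-1/2}$. A telescoping sum gives $F_n(a_T)-F_n(\bar a)\lesssim\kappa/T$. The loss is a quadratic form, and applying (1) to its matrix gives $\mathbb E\sup_{\mathcal A}|L-L_n|\lesssim\kappa/\sqrt n$. Adding these bounds yields (9). Appendix C contains the full proof.

Under Condition 1, the estimator is the exact ridge solution.

**Theorem 4.** *Let $u$ satisfy Condition 1, and sample the hidden weights as in Theorem 2. For $\lambda>0$, let $\hat a$ minimize $F_n$ over $\mathbb R^m$. Then*

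$$
\mathbb E\,L(\hat a)\lesssim\frac1m+\frac\lambda m+\frac m{\lambda\sqrt n}. \tag{11}
$$

*For fixed $\lambda$ and $m=\lceil n^{1/4}\rceil$, this is $O(n^{-1/4})$, and $\hat a$ can be computed in $O(n^{3/2})$ operations.*

## 4 Conclusion and Discussion

The a priori estimates of [1] follow from second moments and ordinary convexity. One variance inequality handles the sampling of both the neurons and the collocation points. The proof also shows that, once the output weights are confined to a ball, the ridge penalty is not needed for the final rate. Like the four theorems of [1], our statements are in expectation. We do not claim that the rates are optimal, and we do not treat the other activations discussed in the remarks of [1].

# Appendix

## A Proof of Theorem 1

**Lemma 1.** *Let $N_2<\infty$ and $D=\{p_1>0\}$. Suppose that $1/(p_1(\omega)p_2(b))\le q(\omega)<\infty$ whenever $\omega\in D$ and $|b|\le2+\|\omega\|_1$. Then for $x\in Q$,*

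$$
\mathbb E\|J(u-u_m)(x)\|^2\le\Big(\int_{D^c}\langle\omega\rangle^2|\hat u|\,d\omega\Big)^2+\frac Cm\int_Dq\,\langle\omega\rangle^4|\hat u|^2\,d\omega .
$$

*Proof.* The vector $Ju_m(x)$ is the mean of the i.i.d. vectors $Z_i=A_i\,J\sigma_{W_i,B_i}(x)$. Since $|\omega\cdot x|\le\|\omega\|_1$, we have $J\sigma_{\omega,b}(x)=0$ for $|b|>2+\|\omega\|_1$. So the integrals over $b$ below may be taken over all of $\mathbb R$. By (4) and the derivatives of (2) in $x$,

$$
\mathbb EZ_1=\frac1\gamma\operatorname{Re}\int_D\hat u(\omega)\int_{\mathbb R}J\sigma_{\omega,b}(x)e^{-\mathrm ib}\,db\,d\omega=\operatorname{Re}\int_D\hat u(\omega)\,Je^{\mathrm i\omega\cdot x}\,d\omega .
$$

Differentiation under the integral and Fubini's theorem are justified by $\sigma\in C_c^2$ and $N_2<\infty$. Comparing with (3), and using $\|Je^{\mathrm i\omega\cdot x}\|^2=1+\|\omega\|^2+\|\omega\|^4\le\langle\omega\rangle^4$, we get

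$$\|Ju(x)-\mathbb EZ_1\|\le\int_{D^c}\langle\omega\rangle^2|\hat u|\,d\omega.$$

By translation invariance,

$$
\int_{\mathbb R}\|J\sigma_{\omega,b}(x)\|^2db=\sum_{k=0}^2\|\omega\|^{2k}\|\sigma^{(k)}\|_{L^2(\mathbb R)}^2\le C\langle\omega\rangle^4 .
$$

Hence $\mathbb E\|Z_1\|^2\le C\int_Dq\langle\omega\rangle^4|\hat u|^2d\omega$, and (1) completes the proof. ∎

*Proof of Theorem 1.* Here $D=\{\|\omega\|_1\le M\}$, and $2+\|\omega\|_1\le2M$ on $D$. So Lemma 1 applies with

$$q=4M\,\frac{(2M)^d}{d!}\le8M^{d+1}.$$

As $\gamma>4$, this also gives the bound on $A_i$. Since $\langle\omega\rangle\le1+\|\omega\|_1$,

$$
\int_{D^c}\langle\omega\rangle^2|\hat u|\,d\omega\le M^{2-s}N_s,\qquad\int_D\langle\omega\rangle^4|\hat u|^2d\omega\le(1+M)^{(4-s)_+}\|\hat u\|_\infty N_s .
$$

This proves (5). Integrating over $\Omega$, whose volume is at most one, gives the $H^2$ bound. ∎

## B Proof of Theorem 2

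Since $s>d+4$, the Cauchy–Schwarz inequality gives $N_2^2\lesssim I_s\int\langle\omega\rangle^{4-s}d\omega<\infty$. If $|b|\le2+\|\omega\|_1$, then $1+|b|\le3\sqrt d\,\langle\omega\rangle$. So Lemma 1 applies with

$$D=\mathbb R^d,\qquad q(\omega)=\frac{(3\sqrt d)^\beta}{C_\alpha C_\beta}\langle\omega\rangle^{\alpha+\beta}.$$

As $\alpha+\beta+4<s$, this proves (6), and integration gives the $H^2$ bound. Finally, (4) gives

$$\mathbb EA_1^2\le\int2(2+\|\omega\|_1)\,q\,|\hat u|^2d\omega\lesssim I_s. \qquad ∎$$

## C Proof of Theorem 3

We first record two facts that hold for any distribution of the hidden weights.

By (7), the interior and boundary residuals of $u_m$ are $(-\Delta+V)(u_m-u)$ and $u_m-u$. Moreover, $\bar a$ does not depend on the sample points. Therefore

$$
\mathbb EL_n(\bar a)=\mathbb EL(\bar a)\lesssim\sup_{x\in Q}\mathbb E\|J(u-u_m)(x)\|^2. \tag{12}
$$

Next, let $\varphi$ and $\psi$ be the vectors with entries $\varphi_i=(-\Delta+V)\sigma_{W_i,B_i}(x)$ and $\psi_i=\sigma_{W_i,B_i}(y)$, so that

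$$l(a;x,y)=|\Omega|(a\cdot\varphi-f)^2+|\partial\Omega|(a\cdot\psi-g)^2.$$

Put $K=\sum_{i=1}^m(1+\|W_i\|^4)$. Since $\sigma,\sigma'',V,f,g$ are bounded, there is $C_0\ge1$, depending only on the data of (7), such that

$$
|\Omega|\|\varphi\|^2+|\partial\Omega|\|\psi\|^2\le C_0K,\qquad|\Omega|f^2+|\partial\Omega|g^2\le C_0. \tag{13}
$$

**Lemma 2.** *For $r>0$, let $\delta_r=\sup_{\|a\|\le r}|L(a)-L_n(a)|$. Then*

$$\mathbb E\,\delta_r\le\frac{2C_0(1+r^2\,\mathbb EK)}{\sqrt n}.$$

*Proof.* Condition on the hidden weights. In $\mathbb R^{m+1}$, put $z=(a/r,-1)$, $v=(r\varphi,f)$ and $w=(r\psi,g)$. Then

$$l(a;x,y)=z^\top G(x,y)\,z,\qquad G=|\Omega|\,vv^\top+|\partial\Omega|\,ww^\top,$$

and $\|G\|\le C_0(1+r^2K)$ by (13). Thus $L(a)-L_n(a)=z^\top\Gamma z$, where the matrix $\Gamma=\mathbb E_{x,y}G-\frac1n\sum_jG(x_j,y_j)$ does not depend on $a$. For $\|a\|\le r$ we have $\|z\|^2\le2$, so $\delta_r\le2\|\Gamma\|$. By (1),

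$$\mathbb E\big[\|\Gamma\|^2\,\big|\,W,B\big]\le\frac{C_0^2(1+r^2K)^2}n.$$

Apply the Cauchy–Schwarz inequality and average over the hidden weights. ∎

*Proof of Theorem 3.* We have $K\le m(1+M^4)\le17\kappa$. By (13), $L\lesssim\kappa$ on $\mathcal A$, so (9) is immediate if $T=1$ or $\lambda>\kappa$. Assume that $T\ge2$ and $\lambda\le\kappa$, and set $c_0=1/(34C_0+2)$.

**Optimization.** By (13), $F_n$ is a convex quadratic whose Hessian has eigenvalues at most $2(C_0K+\lambda)\le1/\nu$. For every $a\in\mathcal A$,

$$
\begin{aligned}
2\nu\big(F_n(a_{t+1})-F_n(a)\big)&\le2\nu\,\nabla F_n(a_t)\cdot(a_{t+1}-a)+\|a_{t+1}-a_t\|^2\\
&\le2(a_t-a_{t+1})\cdot(a_{t+1}-a)+\|a_{t+1}-a_t\|^2\\
&=\|a_t-a\|^2-\|a_{t+1}-a\|^2 .
\end{aligned}
$$

The first line comes from expanding both $F_n(a_{t+1})$ and $F_n(a)$ about $a_t$. The second is the projection inequality $(a_t-\nu\nabla F_n(a_t)-a_{t+1})\cdot(a-a_{t+1})\le0$.

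Taking $a=a_t$ shows that $F_n(a_t)$ is nonincreasing. Taking $a=\bar a$ and summing over $t<T$ then gives

$$
F_n(a_T)\le F_n(\bar a)+\frac{\|a_1-\bar a\|^2}{2\nu(T-1)}\le L_n(\bar a)+\lambda R^2+\frac{4R^2\kappa}{cT}.
$$

**Proof of (9).** Since $a_T\in\mathcal A$ and $L_n\le F_n$,

$$
L(a_T)\le F_n(a_T)+\delta_R\le L_n(\bar a)+\lambda R^2+\frac{4R^2\kappa}{cT}+\delta_R .
$$

Lemma 2 gives $\mathbb E\delta_R\lesssim\kappa/\sqrt n$. Because $s\ge4$ and $2(s-2)\ge d+1$, estimates (12) and (5) give

$$\mathbb EL_n(\bar a)\lesssim\frac{M^{d+1}}m+\frac1{M^{d+1}}\lesssim\frac1{\sqrt m}.$$

This proves (9).

**Proof of (10).** It suffices to check that, for all $\lambda>0$ and $T\ge1$,

$$
\frac\kappa{\sqrt n}\le\lambda+\frac{\kappa^2}{\lambda n},\qquad\frac\kappa T\le\lambda+\frac{\kappa^3}{\lambda^2}\,e^{1-\lambda T/\kappa}.
$$

The first follows from the arithmetic–geometric mean inequality. The second is clear if $\lambda T\ge\kappa$. If $\lambda T<\kappa$, then the exponential exceeds one and $\lambda<\kappa$, so the last term exceeds $\kappa$.

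Finally, the stated choice of $m$ gives $\kappa\sqrt m=m^{\frac{3d+7}{2(d+1)}}\lesssim\sqrt n$. For $\lambda\le m^{-1/2}$ and $T\ge\sqrt n$, every term of (9) is therefore $\lesssim m^{-1/2}\le n^{-\frac{d+1}{2(3d+7)}}$. ∎

## D Proof of Theorem 4

By (13), $\lambda\|\hat a\|^2\le F_n(\hat a)\le F_n(0)\le C_0$. So $\|\hat a\|\le r:=\sqrt{C_0/\lambda}$, and

$$L(\hat a)\le F_n(\hat a)+\delta_r\le L_n(\bar a)+\lambda\|\bar a\|^2+\delta_r .$$

Theorem 2 and (12) give $\mathbb EL_n(\bar a)\lesssim1/m$ and $\mathbb E\|\bar a\|^2=\mathbb EA_1^2/m\lesssim1/m$. Since $\alpha>d+4$, the moment $\mathbb E\|W_1\|^4$ is finite, so $\mathbb EK\lesssim m$. By Lemma 2,

$$\mathbb EL(\hat a)\lesssim\frac1m+\frac\lambda m+\frac m{\lambda\sqrt n}+\frac1{\sqrt n}.$$

The last term can be dropped, because $\frac\lambda m+\frac m{\lambda\sqrt n}\ge2n^{-1/4}$. This proves (11).

Forming and solving the normal equations takes $O(m^2n+m^3)$ operations, which is $O(n^{3/2})$ for $m=\lceil n^{1/4}\rceil$. ∎
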